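# A Simple Proper Version of Spearman's Rho and the Cost of Attainability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the presence of ties, Kendall's tau and Spearman's rho can be close to zero under perfect dependence. Goodman-Kruskal's gamma repairs this defect for tau, whereas rho has been thought to admit no comparably simple repair. We construct one. If $\pi_m$ is the probability that $m$ independent observations contain no tie, then $2\rho/(3\pi_2-\pi_3)$ is a proper correlation coefficient for all bivariate distributions with non-degenerate marginals. In particular, it equals $\pm1$ exactly under perfect dependence and respects the concordance order. Its estimator is asymptotically normal for iid data and under a standard mixing condition. We determine all proper versions of rho that are ratios of expectations of rank kernels of order three, the lowest possible order. By contrast, an attainable ratio that depends only on rho and the marginals needs order at least $\binom{K+L-2}{K-1}$ on $K\times L$ tables, which is sharp up to a factor of six. Finally, for iid data, we determine the smallest worst-case estimation error that any proper coefficient can have under given bounds on the tie probabilities, up to a constant factor. The new coefficient achieves it.

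## 1 Introduction

A correlation coefficient is read against the benchmarks $-1$, $0$ and $1$. For continuous random variables, Kendall's $\tau$ and Spearman's $\rho$ support this reading: they vanish under independence and reach $\pm1$ precisely under perfect monotone dependence. For discrete variables, the second property, called attainability, is lost (Genest and Nešlehová, 2007; Nešlehová, 2007). The usual tie corrections, Kendall's $\tau_b$ and the grade correlation $\rho_b$, do not restore it.

For $\tau$, the problem was solved by Goodman and Kruskal (1954). Their $\gamma$ divides $\tau$ by the probability that two observations are untied. It is attainable, retains the other desirable properties of $\tau$, and is estimated by a ratio of two U-statistics. Pohle, Wermuth and Weiß (2025), henceforth PWW, develop asymptotic inference for all five of these coefficients. They call a coefficient with all the desirable properties proper, state in their Section 2.3 that $\rho$ has no simple proper version, and therefore recommend the non-attainable $\rho_b$.

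The known way to make $\rho$ attainable is to divide it, according to its sign, by the absolute value of its maximum or minimum given the marginals (see Vandenhende and Lambert, 2003; Genest and Nešlehová, 2007). The two bounds generally differ in size. The resulting coefficient then has a kink at $\rho=0$, so normal asymptotics fail at independence. Pohle, Dimitriadis and Wermuth (2024) analyze this phenomenon for binary variables.

We show that the gap in the theory of PWW can be closed, and we establish limits on any way of closing it. First, we prove that

$$\rho_*=\frac{2\rho}{3\pi_2-\pi_3}$$

is proper for arbitrary non-degenerate marginals, where $\pi_m$ is the probability that $m$ independent observations contain no tie. It equals $\rho$ for continuous variables and $\gamma$ if one variable is binary. The inferential methods of PWW carry over to it under their assumptions. To our knowledge, this coefficient is new.

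Secondly, we show that there is little room for alternatives. The proper versions of $\rho$ that are ratios of order three are indexed by a triangle with one vertex removed, and $\rho_*$ is the only one that agrees with $\gamma$ for a binary variable. Order two is impossible. Corrections that use only the marginals, as $\rho_b$ does, cannot be simple: on a $7\times7$ table, an attainable ratio of this kind needs order at least 924.

Thirdly, we quantify the statistical cost of attainability for iid data. Suppose that two observations differ in $X$ with probability at least $\varepsilon_X$ and in $Y$ with probability at least $\varepsilon_Y$, where $\varepsilon_X,\varepsilon_Y\le1/2$. Every estimator of every proper coefficient then has worst-case mean squared error of order at least $\min\{1,(n\varepsilon_X\varepsilon_Y)^{-1}\}$, and the estimator of $\rho_*$ achieves this order.

Our construction uses two classical ideas. One is the analysis of $\rho$ through triples of observations (Hoeffding, 1948; Daniels, 1950; Kruskal, 1958). The other is the use of supermodular functions to compare distributions with equal marginals (Tchen, 1980).

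Section 2 contains the construction, the classification and the lower bounds on the order. Section 3 introduces the empirical coefficient, Section 4 treats inference and the statistical lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Proper Rank Correlations

### 2.1 Fundamental Concepts: Ties, Triples, and Properness

Let $\mathcal P$ be the set of distributions on $\mathbb R^2$ with non-degenerate marginals. Let $Z=(X,Y)\sim P\in\mathcal P$, with distribution function $F_P$, and let $Z',Z''$ be independent copies of $Z$. Two points $z=(x,y)$ and $z'=(x',y')$ are *concordant*, *discordant* or *tied* if $(x-x')(y-y')$ is positive, negative or zero. The distribution $P$ is *comonotone* if $Z,Z'$ are almost surely not discordant, and *countermonotone* if they are almost surely not concordant.

As in PWW, we write $\zeta(X)=\mathrm P(X=X')$ and $\zeta_2(X)=\mathrm P(X=X'=X'')$. We also set

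$$\pi_2=\mathrm P(Z,Z'\text{ are not tied}),\qquad \pi_3=\mathrm P(\text{no two of }Z,Z',Z''\text{ are tied}).$$

Kendall's $\tau$ is the probability of concordance minus that of discordance, and $\gamma=\tau/\pi_2$. With $G_X(x)=\mathrm P(X<x)+\mathrm P(X=x)/2$, Spearman's $\rho$ is $12\,\mathrm{Cov}(G_X(X),G_Y(Y))$. The grade correlation is $\rho_b=\rho/\sqrt{\rho_X\rho_Y}$, where $\rho_X=\rho(X,X)=1-\zeta_2(X)$. We use Hoeffding's representation (PWW, Section 2.2)

$$\rho=\mathrm E\,k^{(\rho)}(Z,Z',Z''),\qquad k^{(\rho)}(z_1,z_2,z_3)=\frac12\sum_{(i,j,o)}\mathrm{sgn}(x_i-x_j)\,\mathrm{sgn}(y_i-y_o),$$

where the sum runs over the permutations of $(1,2,3)$.

For a triple of points, let $N_+$ and $N_-$ count the concordant and discordant pairs among its three pairs. The first part of the following lemma is a version with ties of the identity behind the inequality of Daniels (1950).

**Lemma 2.1.**

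(i) If a triple contains no tied pair, then $k^{(\rho)}=\mathrm{sgn}(N_+-N_-)$. Otherwise, $k^{(\rho)}=(N_+-N_-)/2$.

(ii) It holds that $\pi_2\ge(1-\zeta(X))(1-\zeta(Y))/6>0$.

PWW take the term proper from Pohle and Wermuth (2025) without listing axioms. We use the standard ones, going back to Scarsini (1984), with attainability in the two-sided form of Embrechts, McNeil and Straumann (2002).

**Definition 2.2 (Properness).** A coefficient $\delta:\mathcal P\to[-1,1]$ is *proper* if it has the following properties.

- *Independence:* $\delta=0$ if $X$ and $Y$ are independent.
- *Attainability:* $\delta=1$ if and only if $P$ is comonotone, and $\delta=-1$ if and only if $P$ is countermonotone.
- *Symmetry:* $\delta(X,Y)=\delta(Y,X)=-\delta(-X,Y)$.
- *Invariance:* strictly increasing transformations of $X$ and $Y$ leave $\delta$ unchanged.
- *Monotonicity:* $\delta(P)\le\delta(Q)$ if $P$ and $Q$ have the same marginals and $F_P\le F_Q$.

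It is a *version of $\rho$* if $\delta=\rho$ whenever both marginals are continuous.

Continuity under weak convergence cannot be added to this list. The uniform distributions on $\{(0,0),(1,0),(1-\varepsilon,1)\}$, $0<\varepsilon<1$, share a value $\delta<1$ by invariance and attainability, but their limit as $\varepsilon\to0$ is comonotone.

### 2.2 A Proper Version of Spearman's $\rho$

**Definition 2.3 (Proper Spearman Correlation).** We define

$$\rho_*=\frac{\rho}{\omega},\qquad\text{where}\qquad\omega=\frac{3\pi_2-\pi_3}{2}.$$

Note that $\omega\ge\pi_2>0$ and that $\omega$ is the expectation of the kernel $k^{(\omega)}=\min\{N_++N_-,2\}/2$.

**Proposition 2.4 (Properness).** The coefficient $\rho_*$ is a proper version of $\rho$. It is continuous in total variation, and it is weakly continuous at every distribution with continuous marginals.

Lemma 2.1 suggests an interpretation. A triple without ties casts one vote, for concordance or discordance, according to the majority of its pairs. In any other triple, each untied pair casts half a vote. Then $\rho_*$ is the expected margin of votes divided by the expected number of votes.

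**Corollary 2.5.** For every $P\in\mathcal P$:

(i) $|\rho|\le|\rho_b|\le|\rho_*|$ and $|3\gamma-2\rho_*|\le1$.

(ii) If $X$ or $Y$ is binary, then $\rho_*=\gamma$.

(iii) If $Y$ is continuous, then $\rho_*=\rho/\rho_X$.

Thus Daniels' inequality for $(\tau,\rho)$ also holds for $(\gamma,\rho_*)$. On $2\times2$ tables, $\rho_*$ is Yule's $Q$. The ratio in (iii) is the asymmetric grade correlation discussed in Section 8 of PWW.

For an illustration, take marginals $(0.8,0.1,0.1)$ and $(0.1,0.1,0.8)$. The comonotone distribution has $\rho=0.12$ and $\rho_b\approx0.25$, while $\pi_2=0.08$ and $\pi_3=0$ give $\omega=0.12$. The countermonotone distribution has $\rho=-0.486$, while $\pi_2=0.34$ and $\pi_3=0.048$ give $\omega=0.486$. A single polynomial denominator therefore reproduces two very different bounds.

### 2.3 All Proper Versions of Order Three

A *rank kernel* of order $m$ is a symmetric function of $m$ points that depends only on the signs $\mathrm{sgn}(x_i-x_j)$ and $\mathrm{sgn}(y_i-y_j)$. A *ratio of order $m$* is a quotient of the expectations of two such kernels at independent copies of $Z$, with a denominator that is positive on $\mathcal P$. For example, $\gamma$ and $\rho_*$ are ratios of orders two and three.

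There are seven types of triples with $N_+\ge1$. For real $\lambda$ and $\mu$, define a kernel $k^+$ by Table 1 and by $k^+=0$ if $N_+=0$.

| Type | $(N_+,N_-)$ | Ties | Example | $k^+$ |
|---|---|---|---|---|
| 1 | $(3,0)$ | none | $(0,0),(1,1),(2,2)$ | $1$ |
| 2 | $(2,1)$ | none | $(0,0),(1,2),(2,1)$ | $1$ |
| 3 | $(1,2)$ | none | $(0,1),(1,2),(2,0)$ | $0$ |
| 4 | $(2,0)$ | one pair, in one coordinate | $(0,0),(0,1),(1,2)$ | $\lambda+1/2$ |
| 5 | $(2,0)$ | one pair, in both coordinates | $(0,0),(0,0),(1,1)$ | $2\lambda$ |
| 6 | $(1,1)$ | one pair, in one coordinate | $(0,0),(0,2),(1,1)$ | $\mu$ |
| 7 | $(1,0)$ | two pairs | $(0,0),(0,1),(1,1)$ | $\lambda$ |

*Table 1: Triples containing a concordant pair, and their weights.*

Let $k^-$ be $k^+$ evaluated after the reflection $x\mapsto-x$, and put

$$C=\mathrm E\,k^+(Z,Z',Z''),\qquad D=\mathrm E\,k^-(Z,Z',Z''),\qquad\rho_{\lambda,\mu}=\frac{C-D}{C+D}.$$

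For $\lambda=\mu=1/2$, Lemma 2.1 gives $k^+-k^-=k^{(\rho)}$, and we also have $k^++k^-=k^{(\omega)}$. Hence $\rho_*=\rho_{1/2,1/2}$.

**Proposition 2.6 (Classification).** A ratio of order three is a proper version of $\rho$ if and only if it equals $\rho_{\lambda,\mu}$ with

$$0<\lambda/2\le\mu\le\min\{\lambda,1/2\}.\tag{1}$$

Distinct pairs $(\lambda,\mu)$ give distinct coefficients, and $\rho_*$ is the only one that equals $\gamma$ whenever $X$ is binary. No ratio of order two is a proper version of $\rho$.

Since $\gamma$ divides $\tau$ by the expected absolute value of its kernel, the most obvious candidate is $\rho/\mathrm E|k^{(\rho)}|$. It corresponds to $(\lambda,\mu)=(1/2,0)$, and the proof shows that it violates monotonicity.

### 2.4 Lower Bounds for Marginal Normalizations

The denominator $\omega$ depends on the joint distribution. The next result explains why a search among marginal corrections does not lead to a simple formula.

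For $K,L\ge2$, let $\mathcal T_{K,L}$ be the set of $K\times L$ probability tables with positive row and column sums. On this set, expectations of arbitrary kernels of order $m$ are exactly the polynomials of degree at most $m$ in the cell probabilities.

**Proposition 2.7 (Marginal Normalizations).**

(i) No attainable coefficient on $\mathcal P$ is a function of $\rho$ and finitely many expectations of rank kernels that each involve only $X$ or only $Y$.

(ii) Let $M=\binom{K+L-2}{K-1}$. Suppose that $\delta$ is attainable on $\mathcal T_{K,L}$, depends only on $\rho$ and the marginals, and is a quotient of polynomials of degree at most $m$ whose denominator has no zero on $\mathcal T_{K,L}$. Then $m\ge M$.

(iii) A coefficient as in (ii) exists with $m=6M$. It can be chosen to take values in $[-1,1]$ and to satisfy independence and monotonicity.

For square tables, $M$ grows like $4^K/\sqrt K$, whereas $\rho_*$ has order three for all table sizes.

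## 3 The Empirical Coefficient

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be a sample with empirical distribution $P_n$. A hat denotes evaluation at $P_n$. In particular, $\widehat\rho$ is the midrank statistic in Definition 3.2 of PWW.

**Definition 3.1 (Empirical Proper Spearman Correlation).** We define $\widehat\rho_*=\widehat\rho/\widehat\omega$. If all $X_i$ or all $Y_i$ coincide, we set $\widehat\rho_*=\widehat\rho_b=0$.

No summation over triples is needed.

**Lemma 3.2.** Let $a_i$, $b_i$ and $e_i$ count the indices $j$ with $X_j=X_i$, with $Y_j=Y_i$ and with $Z_j=Z_i$, respectively. Then

$$\widehat\omega=1-\frac1{n^3}\sum_{i=1}^n\Big[a_i^2+b_i^2-e_i^2+3(a_i-e_i)(b_i-e_i)\Big].$$

Thus $\widehat\rho_*$ can be computed by sorting, in $O(n\log n)$ steps. For a sample without ties, $\widehat\omega=1-n^{-2}$. In that case $\widehat\rho_*$ is exactly the textbook coefficient $1-6\sum_i d_i^2/(n^3-n)$, where the $d_i$ are the rank differences.

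## 4 Asymptotic Theory and Lower Bounds

### 4.1 Asymptotic Distribution and Variance Estimation

We consider the same two sampling schemes as PWW.

**Assumption 1.** The $Z_i$ are iid with distribution $P\in\mathcal P$.

**Assumption 2.** The $Z_i$ form a strictly stationary, absolutely regular process with marginal distribution $P\in\mathcal P$. Its mixing coefficients satisfy $\sum_h\beta_h^{\eta/(2+\eta)}<\infty$ for some $\eta>0$.

Put $k=(k^{(\rho)}-\rho_*k^{(\omega)})/\omega$ and $k_1(z)=\mathrm E\,k(z,Z',Z'')$. Let $\widehat k_1$ be the same function computed from $P_n$, with $\widehat k_1=0$ if $\widehat\omega=0$. Following PWW, define

$$\widehat\sigma_*^2=9\sum_{|h|<n}w\Big(\frac h{\ell_n+1}\Big)\frac1n\sum_{i=1}^{n-|h|}\widehat k_1(Z_i)\,\widehat k_1(Z_{i+|h|}).$$

Here $w$ is continuous and even, vanishes outside $[-1,1]$, and satisfies $|w|\le w(0)=1$. The bandwidth satisfies $\ell_n\to\infty$ and $\ell_n=o(\sqrt n)$. Under Assumption 1, one may instead keep only the term $h=0$.

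**Proposition 4.1 (Asymptotic Distribution).** Under Assumption 1 or 2,

$$\sqrt n(\widehat\rho_*-\rho_*)\stackrel d\to\mathcal N(0,\sigma_*^2),\qquad\sigma_*^2=9\sum_{h\in\mathbb Z}\mathrm E\big[k_1(Z_0)k_1(Z_h)\big],$$

and $\widehat\sigma_*^2\stackrel p\to\sigma_*^2$.

Whenever $\sigma_*^2>0$, the usual confidence intervals and tests follow. Independence is no longer an exceptional point. If $X$ and $Y$ are independent and Assumption 1 holds, then $k=k^{(\rho)}/\omega$, and Corollary 4.5 of PWW gives $\sigma_*^2=\rho_X\rho_Y/\omega^2>0$.

### 4.2 Lower Bounds for Attainable Coefficients

Could a different attainable coefficient be much easier to estimate? Let $\mathcal P(\varepsilon_X,\varepsilon_Y)$ consist of the distributions with $1-\zeta(X)\ge\varepsilon_X$ and $1-\zeta(Y)\ge\varepsilon_Y$.

**Proposition 4.2 (Cost of Attainability).** Let Assumption 1 hold, let $n\ge1$ and $\varepsilon_X,\varepsilon_Y\in(0,1/2]$, and take suprema over $\mathcal P(\varepsilon_X,\varepsilon_Y)$.

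(i) If $\delta$ satisfies independence and attainability, then every estimator $T_n$ satisfies

$$\sup\mathrm E(T_n-\delta)^2\ge\frac1{200}\min\Big\{1,\frac1{n\varepsilon_X\varepsilon_Y}\Big\}.$$

(ii) It holds that

$$\sup\mathrm E(\widehat\rho_*-\rho_*)^2\le288\min\Big\{1,\frac1{n\varepsilon_X\varepsilon_Y}\Big\},\qquad\sup\mathrm E(\widehat\rho_b-\rho_b)^2\le\frac{216}{n\min\{\varepsilon_X,\varepsilon_Y\}}.$$

Part (i) assumes no smoothness of $\delta$. For $\varepsilon_X=\varepsilon_Y=\varepsilon$, a fixed small error can be guaranteed for $\rho_b$ with a sample size of order $\varepsilon^{-1}$. Every proper coefficient needs order $\varepsilon^{-2}$, and $\rho_*$ needs no more.

The asymptotic variance also obeys a bound whose constant no smooth attainable coefficient can improve. Call $\delta$ *smooth* if, for every finite subset of $\mathbb R^2$, it is a continuously differentiable function of the point probabilities on the distributions in $\mathcal P$ concentrated on that subset.

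**Proposition 4.3 (Optimal Variance Constant).** Under Assumption 1, $\sigma_*^2\le3(1-\rho_*^2)/\omega$. Conversely, let $\delta:\mathcal P\to[-1,1]$ be smooth and attainable. If the asymptotic variance of $\delta(P_n)$ is at most $\kappa(1-\delta^2)/\omega$ for all finitely supported $P\in\mathcal P$, then $\kappa\ge3$.

The upper bound contains two classical ones. For continuous variables, it is Kendall's bound $3(1-\rho^2)$ (Kendall and Gibbons, 1990). If one variable is binary, it is the bound $2(1-\gamma^2)/\pi_2$ of Goodman and Kruskal (1963). The converse rests on heavily tied distributions and does not assert sharpness for a fixed value of $\omega$.

## 5 Conclusion

Spearman's $\rho$ has a proper version that is nearly as simple as Goodman-Kruskal's $\gamma$ and admits the same kind of inference. No proper version of $\rho$ is a ratio of lower order, and no proper coefficient can be estimated at a better worst-case rate under the tie constraints of Proposition 4.2.

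The choice between $\rho_*$ and $\rho_b$ involves a trade-off, since under heavy ties a scale with attainable endpoints requires more data. We have not studied the finite-sample coverage of the resulting intervals. It also remains open which concordance measures based on kernels of order four or higher have proper versions of the same order.

## References

Daniels, H. E. (1950). Rank correlation and population models. *Journal of the Royal Statistical Society B* 12, 171–181.

Denker, M. and Keller, G. (1983). On U-statistics and v. Mises' statistics for weakly dependent processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 64, 505–522.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré B* 31, 393–427.

Embrechts, P., McNeil, A. and Straumann, D. (2002). Correlation and dependence in risk management: properties and pitfalls. In *Risk Management: Value at Risk and Beyond*, 176–223. Cambridge University Press.

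Genest, C. and Nešlehová, J. (2007). A primer on copulas for count data. *ASTIN Bulletin* 37, 475–515.

Goodman, L. A. and Kruskal, W. H. (1954). Measures of association for cross classifications. *Journal of the American Statistical Association* 49, 732–764.

Goodman, L. A. and Kruskal, W. H. (1963). Measures of association for cross classifications III. *Journal of the American Statistical Association* 58, 310–364.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Kendall, M. G. and Gibbons, J. D. (1990). *Rank Correlation Methods*, 5th edition. Edward Arnold.

Kruskal, W. H. (1958). Ordinal measures of association. *Journal of the American Statistical Association* 53, 814–861.

Nešlehová, J. (2007). On rank correlation measures for non-continuous random variables. *Journal of Multivariate Analysis* 98, 544–567.

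Pohle, M.-O., Dimitriadis, T. and Wermuth, J.-L. (2024). Measuring dependence between events. Preprint.

Pohle, M.-O. and Wermuth, J.-L. (2025). Paper on proper correlation coefficients for discrete variables, known to us only through the account in PWW.

Pohle, M.-O., Wermuth, J.-L. and Weiß, C. H. (2025). Asymptotic inference for rank correlations. arXiv:2512.14609.

Scarsini, M. (1984). On measures of concordance. *Stochastica* 8, 201–218.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Annals of Probability* 8, 814–827.

Vandenhende, F. and Lambert, P. (2003). Improved rank-based dependence measures for categorical data. *Statistics & Probability Letters* 63, 157–163.

## Appendix A: Proofs and Additional Lemmas

**Proof of Lemma 2.1.** (i) Let $s_1,s_2,s_3$ be the signs of $x_1-x_2$, $x_2-x_3$, $x_3-x_1$, and define $t_1,t_2,t_3$ likewise from the $y_i$. By the definition of the kernel,

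$$2k^{(\rho)}=-\sum_{i\ne j}s_it_j=N_+-N_--\Big(\sum_is_i\Big)\Big(\sum_jt_j\Big).$$

If two of the $x_i$ coincide, then $\sum_is_i=0$. Otherwise, $\sum_is_i=-s_1s_2s_3$. The same holds for the $t_j$. The last product is therefore $0$ for a triple with a tie and $(-1)^{N_-}$ for a triple without one. This gives the claim.

(ii) Pairwise tied points lie on one horizontal or vertical line. Indeed, if two distinct points share, say, their first coordinate, then a point off that vertical line cannot be tied with both. Among four independent copies of $Z$, the event $\{X_1\ne X_2,\,Y_3\ne Y_4\}$ thus forces one of the six pairs to be untied. Now apply the union bound. ∎

The next lemma is the key step of the construction.

**Lemma A.1.** Let (1) hold. If $P$ and $Q$ have the same marginals and $F_P\le F_Q$, then $C(P)\le C(Q)$ and $D(P)\ge D(Q)$.

**Proof.** Fix $z',z''$. Their coordinates split each axis into at most five ordered pieces, namely points and open intervals. The function $f=k^+(\cdot,z',z'')$ is constant on the cells of the resulting grid.

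Write $t=\lambda+1/2$, and let $x$ increase to the right and $y$ upwards. By Table 1, the values of $f$ for a concordant and for a discordant pair $z',z''$ are

$$\begin{pmatrix}0&\mu&1&t&1\\ \mu&\lambda&t&2\lambda&t\\ 1&t&1&t&1\\ t&2\lambda&t&\lambda&\mu\\ 1&t&1&\mu&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0&0&\mu&1\\ 0&0&0&0&\mu\\ 0&0&0&0&0\\ \mu&0&0&0&0\\ 1&\mu&0&0&0\end{pmatrix}.$$

For a pair tied in $x$ only, and for $z'=z''$, they are

$$\begin{pmatrix}0&0&t\\ 0&0&\lambda\\ \mu&0&\mu\\ \lambda&0&0\\ t&0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0&2\lambda\\ 0&0&0\\ 2\lambda&0&0\end{pmatrix}.$$

A pair tied in $y$ only is covered by exchanging the coordinates.

For each block of $2\times2$ adjacent cells, form the mixed difference: upper right plus lower left, minus the other two entries. Apart from zeros, the four matrices give, respectively,

$$\{2\mu-\lambda,\ \tfrac12-\mu,\ \lambda\},\qquad\{\mu,\ 1-2\mu\},\qquad\{\tfrac12,\ \lambda-\mu,\ \mu\},\qquad\{2\lambda\}.$$

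All of these are nonnegative by (1). Summation by parts yields

$$f(x,y)=f_1(x)+f_2(y)+\sum_{i,j}\Delta_{ij}\,\mathbb 1(x\in I_i,\ y\in J_j),$$

where $f_1,f_2$ are bounded, the $\Delta_{ij}\ge0$ are the mixed differences, and $I_i,J_j$ are open or closed lower half-lines. The inequality $F_P\le F_Q$ extends to left limits, so $\int f\,dP\le\int f\,dQ$.

Since $k^+$ is symmetric, we can replace $P$ by $Q$ in its three arguments one at a time and obtain $C(P)\le C(Q)$. The reflection $x\mapsto-x$ reverses the order of the two distribution functions, which gives the claim for $D$. ∎

**Lemma A.2.** Under (1), $\rho_{\lambda,\mu}$ is a proper version of $\rho$.

**Proof.** We have $k^+\ge0$. Moreover, $k^+=0$ if $N_+=0$, and $k^+\ge\min\{1,2\lambda\}$ if $N_+\ge2$. By Jensen's inequality,

$$C\ge\min\{1,2\lambda\}\,\mathrm P(Z\text{ is concordant with }Z'\text{ and }Z'')\ge\min\{1,2\lambda\}\,\mathrm P(Z,Z'\text{ are concordant})^2.$$

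Hence $C=0$ if and only if $P$ is countermonotone. Likewise, $D=0$ if and only if $P$ is comonotone. Since $\pi_2>0$, it follows that $C+D>0$, that $|\rho_{\lambda,\mu}|\le1$, and that attainability holds.

Symmetry and invariance are immediate from Table 1. Monotonicity follows from Lemma A.1. For continuous marginals there are almost surely no ties, so $C+D=1$ and $C-D=\rho$.

Finally, let $X$ and $Y$ be independent and put $g=k^+-k^--2\lambda k^{(\rho)}$. This kernel changes sign when the order of either coordinate is reversed. It vanishes on types 5 and 7, on their reflections, and if $N_+=N_-=0$. It thus vanishes unless the three $x$-values or the three $y$-values are distinct.

On the event that the $y$-values are distinct, exchange the largest and the smallest of them. By independence and exchangeability, this preserves the distribution of the triple. It also changes the sign of $g$, so this event contributes nothing to $\mathrm Eg$. The same argument, applied to the $x$-values, covers the event that these are distinct and the $y$-values are not. Therefore $C-D=2\lambda\rho=0$. ∎

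**Proof of Proposition 2.4.** Apply Lemma A.2 with $\lambda=\mu=1/2$. Continuity in total variation holds because the kernels are bounded. They are also locally constant at triples without ties, and these have probability one under continuous marginals. Weak continuity at such distributions follows from the portmanteau theorem. ∎

**Proof of Corollary 2.5.** (i) The kernel $k^{(\omega)}$ is at most $1$ and vanishes if all three $x$-values or all three $y$-values coincide. Hence

$$\omega\le\min\{\rho_X,\rho_Y\},\tag{2}$$

which gives the first claim. By the proof of Lemma 2.1, $|3\tau-2\rho|\le\pi_3$. The second claim now follows from

$$\pi_2(3\gamma-2\rho_*)=(3\tau-2\rho)+(\pi_2-\pi_3)\rho_*.$$

(ii) Here $\pi_3=0$, so $2\rho=3\tau$ and $2\omega=3\pi_2$.

(iii) Almost surely, $k^{(\omega)}=1$ unless all three $x$-values coincide. Thus $\omega=\rho_X$. ∎

**Proof of Proposition 2.6.** Sufficiency is Lemma A.2. For necessity, let $\delta=\mathrm EU/\mathrm EW$ be a proper version of $\rho$, with rank kernels $U,W$ of order three.

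*Step 1: Symmetrization.* Consider the group of order eight generated by $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,y)$. By symmetry, each element $g$ multiplies $\delta$ by a sign $\chi(g)$, so that

$$\chi(g)\,\mathrm E[U\circ g]=\delta\,\mathrm E[W\circ g].$$

We may therefore replace $U$ and $W$ by the group averages of $\chi(g)\,U\circ g$ and $W\circ g$. The denominator stays positive.

In Steps 1 to 4, let $k^\pm=(W\pm U)/2$, with expectations $C$ and $D$. Then $\delta=(C-D)/(C+D)$, and $k^-$ is the reflection of $k^+$. Moreover, $k^+$ is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. These maps act transitively on the sign patterns within each type of Table 1, up to relabeling the points. So $k^+$ has a constant value $w_i$ on type $i$.

*Step 2: Attainability.* Take a triple with $N_+=0$ and add a point that is discordant with all its points. Every distribution with this support belongs to $\mathcal P$ and is countermonotone, so it has $C=0$. The cubic form $C$ in the point probabilities thus vanishes identically. Its coefficients are positive multiples of values of $k^+$. Hence $k^+=0$ whenever $N_+=0$.

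*Step 3: Continuous and independent variables.* Spread masses $p$ and $1-p$ uniformly over two increasing line segments, one entirely above and to the left of the other. A triple has type 3 with probability $v=3p(1-p)$ and type 1 otherwise. Therefore

$$\rho=1-2v,\qquad C=w_1(1-v)+w_3v,\qquad D=w_2v.$$

The identity $\delta=\rho$ becomes $w_1(1-v)+w_3v=w_2(1-v)$ for $0<v\le3/4$. It forces $w_1=w_2$ and $w_3=0$. Since $C+D>0$, we can rescale so that $w_1=w_2=1$.

For a $2\times2$ table $(p_{ij})$ with $s=p_{00}+p_{11}$, we have

$$C=3p_{00}p_{11}\big[w_5s+2w_7(1-s)\big],\qquad D=3p_{01}p_{10}\big[w_5(1-s)+2w_7s\big].$$

An independent table with positive entries and $s\ne1/2$ gives $w_5=2w_7$. Since $C+D>0$, also $w_7>0$. Put $\lambda=w_7$ and $\mu=w_6$.

*Step 4: Monotonicity.* Let $\xi$ be the signed measure with mass $1$ at $(0,0)$ and $(1,1)$, and mass $-1$ at $(0,1)$ and $(1,0)$. Define

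$$A^\pm(z',z'')=\int k^\pm(z,z',z'')\,d\xi(z).$$

Extend $A^\pm$ bilinearly, and $C,D$ as cubic forms, to finitely supported measures on $\mathbb Z^2$.

If such a probability measure $Q$ charges $(0,1)$ and $(1,0)$, then for small $\varepsilon>0$ the distribution $Q+\varepsilon\xi$ has the same marginals and a larger distribution function. Differentiating $\delta$ at $\varepsilon=0$ gives

$$D(Q)\,A^+(Q,Q)\ge C(Q)\,A^-(Q,Q).\tag{3}$$

By continuity and homogeneity, (3) holds for every finitely supported nonnegative measure $Q$ on $\mathbb Z^2$.

Let $R$ have unit masses at $(3,4)$ and $(4,3)$, so that $C(R)=0$ and $D(R)=12\lambda>0$. Let $r$ be either of these points, and let $z\in\mathbb Z^2$. There are two cases.

- If $z\notin\{0,1\}^2$, then on $\{0,1\}^2$ the function $k^\pm(\cdot,z,r)$ depends on at most one coordinate. Hence $A^\pm(z,r)=0$.
- If $z\in\{0,1\}^2$, then $A^-(z,r)=0$ and $A^+(z,r)=\pm e$, where $e=1+2\lambda-2w_4$. The plus sign applies on the diagonal and the minus sign off it.

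In (3), take $Q$ to be $R$ plus mass $\varepsilon$ at a point of $\{0,1\}^2$. This gives $\pm48\lambda e\,\varepsilon+O(\varepsilon^2)\ge0$, and both signs occur. Hence $e=0$, that is, $w_4=\lambda+1/2$.

Now $A^\pm(\cdot,R)=0$. Insert $Q=R+\varepsilon Q_0$ in (3), divide by $\varepsilon^2$ and let $\varepsilon\to0$. We obtain $A^+(Q_0,Q_0)\ge0$ for every finitely supported nonnegative $Q_0$. Let $Q_0$ have unit masses at $z'$ and $z''$, chosen as follows.

| $z'$ | $z''$ | $A^+(z',z'')$ |
|---|---|---|
| $(1,-1)$ | $(2,0)$ | $2\mu-\lambda$ |
| $(0,-1)$ | $(-1,0)$ | $1-2\mu$ |
| $(0,1)$ | $(0,-1)$ | $\lambda-\mu$ |

In each row, $A^+(z',z')=A^+(z'',z'')=0$. The last column is therefore nonnegative, which proves (1).

*Step 5: Uniqueness.* The uniform distribution on a triple of type 2 has $\rho_{\lambda,\mu}=(1+2\lambda)/(1+6\lambda)$, which determines $\lambda$. Next, place positive masses $p_0,p_+,p_-$ at $(0,0),(1,1),(1,-1)$, with $p_+\ne p_-$. Then

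$$\frac CD=\frac{p_+}{p_-}\cdot\frac{\lambda+(\mu-\lambda)p_-}{\lambda+(\mu-\lambda)p_+},$$

which determines $\mu$. Since $(1+\gamma)/(1-\gamma)=p_+/p_-$, agreement with $\gamma$ forces $\mu=\lambda$.

If $\mu=\lambda$ and $X$ is binary, then $k^+=\lambda N_++(1/2-\lambda)\mathbb 1(\text{type 4})$. Under the uniform distribution on $\{(0,0),(1,-1),(1,1),(1,2)\}$, type 4 has positive probability, its reflection has probability zero, and $\mathrm EN_->0$. Agreement with $\gamma$ means $C/D=\mathrm EN_+/\mathrm EN_-$, so it forces $\lambda=1/2$.

*Step 6: Order two.* A ratio of order two becomes one of order three by averaging its kernels over the three pairs. Step 1 preserves this form. Applied to triples $(z,z,z)$ and $(z,z,z')$, Step 2 shows that the pair kernel behind $k^+$ vanishes on pairs that are not concordant. Thus $k^+$ is proportional to $N_+$, contradicting $w_3=0<w_1$. ∎

**Proof of Proposition 2.7.** (i) For a positive probability vector $p$ on $\{1,\dots,K\}$, let $\Theta(p)\in\mathbb R^J$ list $\zeta_2$ and all the marginal expectations in question, for either variable. The map $\Theta$ is continuous. For $K\ge J+2$, the Borsuk–Ulam theorem gives $p\ne p'$ with $\Theta(p)=\Theta(p')$.

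The comonotone distribution with marginals $(p,p')$ has $\rho=r$ for some $0<r\le1-\zeta_2$. Equality in the Cauchy–Schwarz inequality would imply $G_X(X)=G_Y(Y)$ almost surely, and hence $p=p'$. So $r<1-\zeta_2$.

A nontrivial mixture of the independent and the comonotone distribution with marginals $(p,p)$ therefore also has $\rho=r$. It is not comonotone, but it receives the same value of the coefficient. This contradicts attainability.

(ii) For a table with marginals $p,q$, let $F_i$, $G_j$ and $H_{ij}$ be the cumulative marginal and joint probabilities. Summation by parts gives

$$\rho=3\sum_{i<K,\ j<L}(p_i+p_{i+1})(q_j+q_{j+1})(H_{ij}-F_iG_j).\tag{4}$$

As an identity between polynomials, (4) extends to signed tables of total mass one, with $\rho$ defined by its cubic kernel representation.

A *staircase* is a path of cells from $(1,1)$ to $(K,L)$ in which each step increases one index by one. There are $M$ staircases. For each staircase $S$ and all marginals, there is a unique signed table $P_S$ that has these marginals and is supported on $S$. Its entries are found successively along the path and are linear in the marginals. Thus $\rho_S=\rho(P_S)$ is a polynomial of degree at most three in the marginals.

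For each $i<K$ and $j<L$, a staircase avoids exactly one of the regions $\{i'\le i,\,j'>j\}$ and $\{i'>i,\,j'\le j\}$. Accordingly, $P_S$ has $H_{ij}=F_i$ or $H_{ij}=G_j$, and these choices determine $S$. If $P_S$ is positive on all of $S$, then it selects the strictly smaller of $F_i$ and $G_j$ every time. For such marginals, (4) gives $\rho_S<\rho_{S'}$ for every $S'\ne S$. The $M$ polynomials $\rho_S$ are therefore distinct.

Write $\delta=U/W$ with polynomials of degree at most $m$. Tables that are positive on $S$ and zero elsewhere are comonotone and belong to $\mathcal T_{K,L}$. Hence $U(P_S)=W(P_S)$ identically in the marginals, and this polynomial is not identically zero. We can thus fix positive marginals for which the numbers $\rho_S$ are distinct and all $W(P_S)$ are nonzero.

Let $\mathcal A$ be the affine space of signed tables with these marginals. By (4), $\rho$ is affine and nonconstant on $\mathcal A$. Choose a line $r\mapsto P(r)$ in $\mathcal A$ such that $P(0)$ is the independent table and $\rho(P(r))=r$. Put $u(r)=U(P(r))$ and $v(r)=W(P(r))$.

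For $P\in\mathcal A$ near $P(0)$, we have $\delta(P)=\delta(P(\rho(P)))$, that is,

$$U(P)\,v(\rho(P))=W(P)\,u(\rho(P)).$$

This polynomial identity extends to all of $\mathcal A$. Evaluating it at $P_S$ gives $u(\rho_S)=v(\rho_S)$, so $u-v$ has $M$ distinct roots. It is not the zero polynomial, since $\delta(P(0))\ne1$. Its degree is at most $m$, and hence $m\ge M$.

(iii) By (4), $\min_S\rho_S$ is the value of $\rho$ at the comonotone table, whose support lies in a staircase. This value is positive, and every other table with the same marginals has smaller $\rho$. Define $\rho_S^-$ in the same way from the reflected staircases. Then $\max_S\rho_S^-$ is negative and is the minimum of $\rho$, attained only by the countermonotone table. Put

$$A=\prod_S(\rho-\rho_S^-)\,\rho_S,\qquad B=\prod_S(\rho_S-\rho)(-\rho_S^-).$$

Both polynomials have degree at most $6M$ and are nonnegative on $\mathcal T_{K,L}$. They vanish there exactly at the countermonotone and comonotone tables, respectively. For fixed marginals, $A$ increases in $\rho$, $B$ decreases in $\rho$, and $A=B$ at $\rho=0$. Since $\rho$ is monotone by (4), the coefficient $(A-B)/(A+B)$ has all the stated properties. ∎

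**Proof of Lemma 3.2.** Under $P_n$,

$$1-\widehat\omega=\mathrm P(N_++N_-=0)+\tfrac12\,\mathrm P(N_++N_-=1).$$

The first event means that all $x$-values or all $y$-values coincide. It has probability $n^{-3}\sum_i(a_i^2+b_i^2-e_i^2)$. In the second event, one point shares only its $x$-value with a second point and only its $y$-value with the third. There are six disjoint assignments of these roles, so its probability is $6n^{-3}\sum_i(a_i-e_i)(b_i-e_i)$. ∎

**Proof of Proposition 4.1.** Assumption 1 is a special case of Assumption 2. Under the latter, we use two known results.

- A U-statistic with a bounded symmetric kernel of order $r$, with mean zero under independent arguments and first projection $k_1$, converges after multiplication by $\sqrt n$ to $\mathcal N(0,r^2\sum_h\mathrm E[k_1(Z_0)k_1(Z_h)])$ (Denker and Keller, 1983; PWW, Proposition A.2).
- It holds that $\|F_{P_n}-F_P\|_\infty=O_{\mathrm P}(n^{-1/2})$ (Doukhan, Massart and Rio, 1995; see also the proof of Proposition 5.4 in PWW).

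For a bounded kernel, the plug-in statistic and the U-statistic differ by $O(1/n)$. Thus $\widehat\omega-\omega=O_{\mathrm P}(n^{-1/2})$. On $\{\widehat\omega>0\}$,

$$\widehat\rho_*-\rho_*=\frac\omega{\widehat\omega}\int k\,dP_n^{\otimes3},$$

and the limit distribution follows by Slutsky's lemma.

With two arguments fixed, $k^{(\rho)}$ and $k^{(\omega)}$ are bounded by one and constant on each of at most 25 rectangles that partition the plane. Their integrals against $P_n-P$ are hence bounded by $100\|F_{P_n}-F_P\|_\infty$. It follows that $\|\widehat k_1-k_1\|_\infty=O_{\mathrm P}(n^{-1/2})$. Replacing $\widehat k_1$ by $k_1$ thus changes $\widehat\sigma_*^2$ by $O_{\mathrm P}(\ell_n/\sqrt n)=o_{\mathrm P}(1)$.

The variables $V_i=k_1(Z_i)$ are bounded and centered. Put $\beta_0=1$. The covariance inequality for mixing sequences bounds $|\mathrm{Cov}(V_0V_h,V_jV_{j+h})|$ by a constant times $\beta_j$ for $0\le j\le h$, and by a constant times $\beta_{j-h}$ for $j>h$. Each empirical autocovariance of the $V_i$ therefore has variance $O(1/n)$, uniformly in the lag.

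Their weighted sum consequently has standard deviation $O(\ell_n/\sqrt n)$. Its expectation converges to $\sigma_*^2/9$ by dominated convergence. The same argument covers the estimator with only the term $h=0$ under Assumption 1. ∎

**Proof of Proposition 4.2.** (i) We use Le Cam's two-point method. Put $\varepsilon=\varepsilon_X\varepsilon_Y$. For $\theta\in[0,1]$, let $Q_\theta$ be the distribution on $\{0,1\}^2$ with

$$\mathrm P(X=1)=\varepsilon_X,\qquad\mathrm P(Y=1)=\varepsilon_Y,\qquad\mathrm P(X=Y=1)=\theta^2\varepsilon.$$

All these distributions belong to $\mathcal P(\varepsilon_X,\varepsilon_Y)$. Moreover, $\delta(Q_0)=-1$ and $\delta(Q_1)=0$.

The square root of each cell probability is $\sqrt\varepsilon$-Lipschitz in $\theta$. For the diagonal cells, this holds because they have the form $c+\theta^2\varepsilon$ with $c\ge0$. For the cell $(1,0)$, the squared derivative is $\theta^2\varepsilon^2/(\varepsilon_X-\theta^2\varepsilon)\le2\varepsilon\varepsilon_Y\le\varepsilon$, and the cell $(0,1)$ is analogous. Hence the squared Hellinger distance satisfies

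$$H^2(Q_\theta,Q_{\theta'})=\sum_z\big(\sqrt{Q_\theta(z)}-\sqrt{Q_{\theta'}(z)}\big)^2\le4\varepsilon(\theta-\theta')^2.$$

Divide $[0,1]$ into $J=\lceil4\sqrt{n\varepsilon}\rceil$ equal intervals. At the endpoints $\theta,\theta'$ of at least one of them, the values of $\delta$ differ by at least $1/J$. The total variation distance between the corresponding $n$-fold products is at most $\sqrt n\,H(Q_\theta,Q_{\theta'})\le1/2$.

Integrate the inequality $(T_n-a)^2+(T_n-b)^2\ge(a-b)^2/2$ against the minimum of the two product measures, with $a,b$ the two values of $\delta$. One of the two risks is then at least $1/(8J^2)$. Since $J\le5\max\{1,\sqrt{n\varepsilon}\}$, the claim follows.

(ii) Both squared errors are at most $4$, so we may assume $n\ge6$. Use $k^\pm$ with $\lambda=\mu=1/2$. Separating index triples according to repetitions gives

$$\widehat C=\frac{(n-1)(n-2)}{n^2}\,U_3+\frac{3(n-1)}{n^2}\,U_2,$$

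where $U_3$ is the U-statistic with kernel $k^+$ and $U_2$ is the proportion of concordant pairs. Consequently,

$$|\widehat C-C|\le|U_3-C|+\frac3n\max\{U_2,C\}.$$

Since $0\le k^+\le1$, the variance inequality of Hoeffding (1948) gives $\mathrm{Var}(U_3)\le3\,\mathrm{Var}(k^+)/n\le3C/n$. Also, $\max\{U_2,C\}^2\le U_2+C$. Adding the analogous bounds for $D$ and using $\pi_2\le\omega$, we get

$$\mathrm E\big[(\widehat C-C)^2+(\widehat D-D)^2\big]\le\frac{6\omega}n+\frac{18(\pi_2+\omega)}{n^2}\le\frac{12\omega}n.\tag{5}$$

Next,

$$\omega(\widehat\rho_*-\rho_*)=(1-\widehat\rho_*)(\widehat C-C)-(1+\widehat\rho_*)(\widehat D-D),$$

and this also holds when $\widehat\omega=0$. By the Cauchy–Schwarz inequality and (5), $\mathrm E(\widehat\rho_*-\rho_*)^2\le48/(n\omega)$. Lemma 2.1(ii) gives $\omega\ge\varepsilon_X\varepsilon_Y/6$, which proves the first bound.

For the second bound, (5) implies $\mathrm E(\widehat\rho-\rho)^2\le24\omega/n$. Applied to the pair $(X,X)$, for which $\omega=\rho_X$, this gives $\mathrm E(\widehat\rho_X/\rho_X-1)^2\le24/(n\rho_X)$. The same holds for $Y$. Because $|\widehat\rho_b|\le1$ and a geometric mean lies between its arguments,

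$$|\widehat\rho_b-\rho_b|\le\frac{|\widehat\rho-\rho|}{\sqrt{\rho_X\rho_Y}}+\Big|\frac{\widehat\rho_X}{\rho_X}-1\Big|+\Big|\frac{\widehat\rho_Y}{\rho_Y}-1\Big|.$$

By (2), each term has mean square at most $24/(n\min\{\rho_X,\rho_Y\})$. Since $\rho_X\ge\varepsilon_X$ and $\rho_Y\ge\varepsilon_Y$, the claim follows. ∎

**Proof of Proposition 4.3.** With $\lambda=\mu=1/2$, we have

$$\omega k=(1-\rho_*)k^+-(1+\rho_*)k^-,\qquad C=\frac{\omega(1+\rho_*)}2,\qquad D=\frac{\omega(1-\rho_*)}2.$$

Since $0\le k^\pm\le1$,

$$\omega^2\,\mathrm Ek^2\le(1-\rho_*)^2C+(1+\rho_*)^2D=\omega(1-\rho_*^2).$$

The projections of $k$ on its three arguments are orthogonal, so $3\,\mathrm Ek_1^2\le\mathrm Ek^2$. This proves the upper bound.

For the converse, fix $\varepsilon\in(0,1)$. Let $Q_\theta$ have masses $1-\varepsilon$, $\varepsilon\theta$ and $\varepsilon(1-\theta)$ at $(0,0)$, $(1,1)$ and $(1,-1)$. Then $\omega=3\varepsilon(1-\varepsilon)$ for all $\theta\in[0,1]$. By attainability, $f(\theta)=\delta(Q_\theta)$ satisfies $f(0)=-1$, $f(1)=1$ and $|f|<1$ in between.

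The Fisher information for $\theta\in(0,1)$ is $\varepsilon/(\theta(1-\theta))$. The derivative $f'(\theta)$ is the covariance of the score with the influence function of $\delta$. By the delta method and the Cauchy–Schwarz inequality, the asymptotic variance of $\delta(P_n)$ is therefore at least $f'(\theta)^2\theta(1-\theta)/\varepsilon$. The assumed bound yields

$$\frac{|f'(\theta)|}{\sqrt{1-f(\theta)^2}}\le\sqrt{\frac\kappa{3(1-\varepsilon)}}\cdot\frac1{\sqrt{\theta(1-\theta)}}.$$

Over $(0,1)$, the left side integrates to at least $\arcsin(1)-\arcsin(-1)=\pi$, and the last factor on the right integrates to $\pi$. Hence $\kappa\ge3(1-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
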